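\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Rd}{R^{\mathrm{dyn}}}
\newcommand{\Rv}{R^{\mathrm{vol}}}
\newcommand{\Rc}{R^{\mathrm{call}}}
\newcommand{\RV}{R^{\mathrm{VCG}}}

\begin{document}

\title{\textbf{Simple Auctions and the Value of Enforced Learning\\ with Binary Values and Private Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one object to $n$ independent, ex ante identical bidders with binary values. Each bidder privately knows her prior and her learning costs, which are independent of each other, and can learn only through experiments that the seller authorizes. We show that a single call option, offered to the bidders in turn, earns at least $1/(\ln n+9)$ of the revenue of any dynamic mechanism when each bidder can run one experiment. With any finite number of experiments the fraction is $1/(\ln n+22)$. The distributions and the compact menu of experiments are arbitrary. The benchmark may compel bidders to learn, whereas the option leaves learning to them. Against simultaneous two-stage mechanisms, a VCG auction with one entry fee and one reserve loses a factor of at most $\ln n+\ln\ln n+O(1)$. Both bounds have the best possible leading term: the worst-case revenue gain from enforcing learning, over all mechanisms that cannot enforce it, is a factor of $(1+o(1))\ln n$.
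\end{abstract}

\section{Introduction}

The owner of a firm can organize its sale in very simple ways. She can give one prospective buyer at a time exclusive access to the books, together with the right to buy at a stated price. She can also charge for admission and hold an auction among those admitted. In theory she can do much more. She can ask buyers how optimistic they are and how expensive they find due diligence, prescribe a different investigation to each, and handicap the final bidding according to their answers. How much revenue does a simple procedure give up?

We study this question in the environment of \citet{Ozbek26}. Values are binary, each bidder privately knows a prior $s_i$ and an independent cost type $r_i$, and the seller assigns experiments that bidders must carry out. Ozbek derives a revenue representation and proves that an optimal two-stage mechanism exists for finite experiment menus. When the set of priors is also finite, he approximates the optimum by linear programs. His example shows that distorting the final allocation and screening learning costs can both raise revenue. These results leave open how large such gains can be. He also lists sequential experiments and nonenforceable learning among the extensions still to be studied.

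The difficulty is to find an upper bound on optimal revenue. Types are multidimensional, and a bidder who misreports her prior will generally misreport her signal as well, so the usual envelope formula does not determine payments. Total surplus is too generous a bound. Even with one bidder and no learning, it can exceed optimal revenue by an arbitrary factor.

Our first contribution is a bound on the payment of every type in every mechanism. Take values $0$ and $1$ and one experiment per bidder. Let $w_p(s,r)$ be the payoff of a bidder who may learn as she likes and then buy at price $p$. We show that
\[
\text{expected payment of type }(s,r)\;\le\;\int_{[0,s]}t\,\mu_r(dt)+2\int_0^1w_p(s,r)\,dp,
\]
where $\mu_r$ is a measure of mass at most three that does not depend on $s$. The first term is what the bidder would pay at random prices posted \emph{before} learning. The second is twice what she would pay at a uniformly drawn price that she may accept \emph{after} learning.

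Our second contribution is a pair of revenue guarantees for i.i.d.\ bidders. Neither requires regularity or finite support of the distributions. A call option with one fee and one strike price, offered to the bidders in turn, earns at least $1/(\ln n+9)$ of the optimum over all dynamic mechanisms. If each bidder can run several experiments adaptively, the fraction is $1/(\ln n+22)$ (Theorem~\ref{thm:call}). This procedure is sequential, so we also give a guarantee inside Ozbek's simultaneous class. There a VCG auction with one entry fee and one reserve loses a factor of at most $\ln n+\ln(6+\ln n)+9$ (Theorem~\ref{thm:vcg}).

Both formats require the seller to control access to information, but neither requires her to verify that learning takes place. An example with one perfectly revealing test shows that \emph{every} mechanism without such verification can lose a factor of $\ln n-2\ln\ln n-3$ (Theorem~\ref{thm:lower}). The worst-case value of enforcement is therefore $(1+o(1))\ln n$. To first order, a single call option has the best worst-case guarantee available to a seller who cannot enforce learning. Independence of priors and costs is essential: without it, no bound in terms of $n$ exists (Proposition~\ref{prop:corr}).

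Our analysis is related to the literature on optimal auctions with costly learning. \citet{CSZ09} study bidders without initial private information, \citet{LuYe13} and \citet{Ozbek25} allow private costs, and \citet{GN17} allow private initial signals. \citet{Shi12} studies covert learning. With free information, private priors lead to sequential screening \citep{CL00,ES07}. If the seller also chooses what to disclose, full disclosure is generally suboptimal \citep{LS17}, and \citet{GLS25} characterize the optimum for one buyer with two types under regularity conditions. First-order methods for dynamic screening can fail \citep{BL19}. Our rent bound uses a quantile coupling in the spirit of \citet{ES07} and \citet{PST14}, but we need only an inequality, which holds in every equilibrium. \citet{Sang27} gives a different rationale for single options, based on a maxmin criterion with a known initial willingness to pay.

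Among approximation results, \citet{KWW16} treat welfare under costly inspection, and \citet{AMM21} treat revenue when buyers' priors are public. \citet{GILL21} allow private participation costs for buyers who already know their values. \citet{CCDH26} and \citet{ZLW26} obtain logarithmic guarantees for uniform inspection prices offered to one searcher who has no initial private information. We know of no earlier guarantee for a simple mechanism when both priors and learning costs are private and the seller assigns experiments. To pass from the payment bound to many bidders, we use three familiar devices: the threshold argument behind prophet inequalities \citep{SC84,CHMS10}, the harmonic bound for a single price \citep{BBM08}, and a separation of low from high types as in \citet{LY13}.

Section~\ref{sec:env} sets out the model and the two formats. Section~\ref{sec:pay} bounds payments, and Section~\ref{sec:guar} states the guarantees. Section~\ref{sec:impl} determines the value of enforcement, and Section~\ref{sec:concl} concludes. Proofs not given in the text are in the Appendix.

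\section{Environment and mechanisms}\label{sec:env}

\subsection{Types, values, and experiments}

There are $n\ge1$ risk-neutral bidders and one object, which is worthless to the seller. We choose units so that the two possible values differ by one. Bidder $i$'s value is then $a+\omega_i$, where $a\ge0$ and $\omega_i\in\{0,1\}$. She privately knows her type $\theta_i=(s_i,r_i)$, where $s_i=\Pr(\omega_i=1\mid\theta_i)$. The triples $(s_i,r_i,\omega_i)$ are i.i.d.\ across bidders, and $s_i$ is independent of $r_i$. The prior has an arbitrary distribution on $[0,1]$, with support $\mathcal S$. The cost type has an arbitrary distribution on a compact metric space.

An experiment is a kernel $\pi(y\mid\omega)$ on a finite signal set. The menu $\Pi$ is compact and contains a free uninformative experiment $\pi^0$. Experiment $\pi$ costs the bidder $c(\pi,r_i)\ge0$, where $c$ is continuous. Each bidder can run at most $T$ experiments, for some integer $T\ge1$, and runs none unless the seller orders it. Signals are independent conditional on the values and the experiments run. A bidder observes which experiment she runs, and she alone observes its signal.\footnote{Thus the seller cannot secretly randomize the meaning of a signal, a device that can yield full surplus extraction \citep{Kr20}.} If $X_i\in\{0,1\}$ is her allocation and $P_i$ her signed payment, her utility is $X_i(a+\omega_i)-P_i$ less her learning costs.

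The model of \citet{Ozbek26} is the case in which $T=1$, $c(\pi,r)=rC(\pi)$, and $r$ has a continuous positive density on $[0,1]$.

\subsection{Admissible mechanisms}

A \emph{mechanism} is a finite-horizon game together with a Bayes--Nash equilibrium. In the game the seller exchanges messages with the bidders, orders experiments, and finally chooses payments and an allocation with $\sum_iX_i\le1$. She commits to measurable, possibly random, rules that may depend on all earlier messages and on her own earlier moves. In the equilibrium every type in the support best responds, has integrable payments, and obtains a nonnegative expected payoff. We compare three suprema of expected revenue.
\begin{itemize}
\item $\Rd$ is taken over all mechanisms when orders to experiment are enforced.
\item $R^*$ is taken over Ozbek's class $\mathcal M^0$ of truthful two-stage mechanisms. Bidders report types, are simultaneously assigned one enforced experiment each, and report signals. Hence $R^*\le\Rd$.
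\item $\Rv$ is taken over all \emph{voluntary} mechanisms. In these a bidder may secretly skip an ordered experiment, saving its cost and observing no signal.
\end{itemize}

A \emph{plan} is a possibly randomized rule by which a bidder on her own chooses up to $T$ experiments and then decides whether to buy. We write $q$ for her final posterior probability of $\omega=1$. For $p\in[-a,1]$, the value of the right to learn and then buy at price $a+p$ is
\begin{equation}\label{eq:w}
w_p(s,r):=\max_{\text{plans}}E\big[(q-p)_+-\text{learning costs}\big].
\end{equation}
The maximum is attained, by compactness and backward induction. For $p\in[0,1]$ we have $(s-p)_+\le w_p\le1$, and $w_1=0$. The map $p\mapsto w_p$ is convex. Where it is differentiable, $-\partial_pw_p$ is the purchase probability under every optimal plan.

We use two consequences of independence throughout. The behavior of the seller and the opponents depends on $\omega_i$ only through bidder $i$'s messages. Hence $E[X_i\omega_i\mid\theta_i]=E[X_iq_i\mid\theta_i]$, where $q_i$ is computed from her prior and her own signals. Moreover, she could simulate the other players by private randomization. Her equilibrium learning and allocation can therefore be reproduced by a plan.

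\subsection{Two simple formats}

Each format has two parameters, a fee $e\ge0$ and a price $a+p$ with $p\in[-a,1]$.

\paragraph{A call option.}
The seller approaches the bidders in a fixed order. A bidder who pays $e$ may run whichever experiments she requests and may then buy at $a+p$. If she declines the option or does not exercise it, the seller moves on. Fix any measurable tie-breaking rule that is common to the bidders, and let $\Rc$ be the supremum of revenue over $(e,p)$. Since bidders choose their own experiments, $\Rc\le\Rv$.

\paragraph{VCG with a fee and a reserve.}
For the type profile $\theta$ of any group of bidders, let
\begin{equation}\label{eq:Omega}
\Omega_{e,p}(\theta):=\max_{I,\,(\pi_i)_{i\in I}}\Big\{E\Big[\max_{i\in I}(q_i-p)_+\Big]-\sum_{i\in I}\big(c(\pi_i,r_i)+e\big)\Big\}.
\end{equation}
Here $I$ is a subset of the group, each member of $I$ runs one experiment, and the empty set has value zero. Given reports $\widehat\theta$, the seller admits a maximizing set $I$ and assigns maximizing experiments, using a measurable selection. The other bidders receive $\pi^0$. The object goes to the admitted bidder with the highest reported posterior $\widehat q_i$, provided that $\widehat q_i>p$. (An impossible signal report is read as $\widehat q_i=0$.) Payments are
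\begin{equation}\label{eq:groves}
P_i=e\mathbf 1_{\{i\in I\}}+(a+p)X_i+\Omega_{e,p}(\widehat\theta_{-i})-\sum_{j\in I\setminus\{i\}}\big[X_j(\widehat q_j-p)-c(\pi_j,\widehat r_j)-e\big].
\end{equation}
Let $\RV$ be the supremum of truthful revenue over $(e,p)$.

\section{Payments and private-prior incentives}\label{sec:pay}

Fix a mechanism with enforced learning, a bidder, and her cost type $r$. We suppress $i$ and $r$, and write $U(s)$ for her equilibrium payoff. Expectations are conditional on her type.

\subsection{The rent of a more optimistic bidder}

For $s\in\mathcal S\cap(0,1)$ define
\begin{equation}\label{eq:xi}
\xi(s):=\frac{E[Xq(1-q)]}{s(1-s)},
\end{equation}
and put $\xi(s)=0$ if $s\in\{0,1\}$. Since $E[q]=s$, Jensen's inequality gives $0\le\xi\le1$.

\begin{lem}\label{lem:rent}
If $s,s'\in\mathcal S$ and $0<s<s'$, then $U(s')\ge U(s)+\xi(s)(s'-s)$.
\end{lem}

A more optimistic bidder sees good news too often to pass for type $s$. She can discard just enough of it to make her reports statistically identical to those of type $s$. She then has the same payments and learning costs, but values the object more whenever she wins. The seller avoids this rent only by selling at posteriors close to $0$ or $1$.

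The next lemma converts such an inequality into posted prices. It is a one-sided form of the payment identity of \citet{My81}, and it does not assume that $\zeta$ is monotone.

\begin{lem}\label{lem:price}
Let $\mathcal D\subseteq[0,1]$, $u:\mathcal D\to[0,\infty)$, and $\zeta:\mathcal D\to[0,K]$. Suppose that $u(s')\ge u(s)+\zeta(s)(s'-s)$ whenever $s<s'$ and $\zeta(s)>0$. Then there is a measure $\mu$ on $[0,1]$ of mass at most $K$ such that
\[
s\zeta(s)-u(s)\le\int_{[0,s]}t\,\mu(dt)\qquad\text{for every }s\in\mathcal D.
\]
\end{lem}

\subsection{A posted-price bound on payments}

Writing $q=q(1-q)+q^2$ gives $E[Xq]\le s\xi(s)+E[q^2]$. The bidder's payment equals the value she receives less her learning costs and her payoff. Therefore
\begin{equation}\label{eq:split}
E[P-aX]\le\big[s\xi(s)-U(s)\big]+G(s),
\qquad
G(s):=\max_{\text{plans}}E\big[q^2-\text{learning costs}\big].
\end{equation}

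The function $G$ does not depend on the mechanism. It is the value of forecasting $\omega$ under a quadratic score, and that score is proportional to the payoff from a uniformly random price \citep{Sa71}: $q^2=2\int_0^1(q-p)_+\,dp$. Learning costs complicate this comparison. A random price gives the bidder only half of the score but leaves her with the whole cost, so she may decline to learn. The remedy is to apply Lemma~\ref{lem:price} a second time, now to $G$. It bounds the forecaster's learning costs as though they were payments.

Put
\begin{equation}\label{eq:const}
(\alpha,\beta):=(2,3)\quad\text{if }T=1,
\qquad
(\alpha,\beta):=(4,13)\quad\text{if }T>1.
\end{equation}

\begin{lem}\label{lem:forecast}
There is a measure $\mu$ on $[0,1]$ of mass at most $\beta-1$ such that, for all $s\in[0,1]$,
\[
G(s)\le\int_{[0,s]}t\,\mu(dt)+\alpha\int_0^1w_p(s)\,dp.
\]
\end{lem}

Lemmas~\ref{lem:rent} and~\ref{lem:price} bound the bracket in \eqref{eq:split} by a measure of mass at most one. Adding the measure from Lemma~\ref{lem:forecast} proves the following.

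\begin{prop}\label{prop:pay}
For every mechanism with enforced learning, every bidder $i$, and every cost type $r$ in the support, there is a measure $\mu_{i,r}$ on $[0,1]$ of mass at most $\beta$ such that
\begin{equation}\label{eq:pay}
E[P_i-aX_i\mid\theta_i=(s,r)]\le\int_{[0,s]}t\,\mu_{i,r}(dt)+\alpha\int_0^1w_p(s,r)\,dp
\qquad\text{for every }s\in\mathcal S.
\end{equation}
\end{prop}

The argument never uses the incentive to report $r$ truthfully. In applying \eqref{eq:pay} we always average over $s$ first and obtain a bound in which $\mu_{i,r}$ no longer appears, so its measurability in $r$ is not needed.

\section{Revenue guarantees}\label{sec:guar}

\subsection{One call option against all dynamic mechanisms}

\begin{thm}\label{thm:call}
In every environment of Section~\ref{sec:env},
\[
\Rd\le(\ln n+9)\,\Rc\quad\text{if }T=1,
\qquad
\Rd\le(\ln n+22)\,\Rc\quad\text{for every }T.
\]
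\end{thm}

The proof treats $\Rc$ as the opportunity cost of the object. Net of this cost, no option earns more than $\Rc/n$ from one bidder. If a bidder values the option with strike $\Rc$ at no more than a constant multiple of $\Rc$, we concede her whole surplus to the benchmark. The relevant fees for such bidders span a range of order $n$, which produces the logarithm. For the remaining bidders surplus is too generous, and Proposition~\ref{prop:pay} shows that they add only a constant.

\subsection{VCG against simultaneous mechanisms}

A seller may lack the time to approach bidders one after another. The next result compares two mechanisms that have the same timing.

\begin{thm}\label{thm:vcg}
In every environment of Section~\ref{sec:env}, VCG with any fee and reserve belongs to $\mathcal M^0$, and truthful, obedient play remains an equilibrium when learning is voluntary. Moreover,
\[
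R^*\le\big(\ln n+\ln(6+\ln n)+9\big)\,\RV.
\]
\end{thm}

Apart from its two parameters, this mechanism is efficient. It evaluates experiments at actual rather than virtual costs, and it ranks admitted bidders by their posteriors. Its incentive properties follow the logic of \citet{BV02}. The revenue bound limits the combined gain from all the other distortions available in $\mathcal M^0$, whatever the number of priors or experiments.

\section{Economic implications: the value of enforcement}\label{sec:impl}

We now show that a seller who cannot enforce learning cannot avoid the logarithm. Let $n\ge3$ and $a=0$. Besides $\pi^0$ there is one test $\pi^1$, which reveals $\omega$ at cost $r\kappa$, where $\kappa\in(0,1/2)$. The cost scale has a continuous positive density on $[0,1]$, and we write $\delta:=E[1-r]$. The prior is $s=\kappa(1+m)$, where the margin $m$ takes values in $[\sigma,\varepsilon]$ and
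\begin{equation}\label{eq:example}
\Pr(m\ge t)=\frac{\sigma}{t}\quad(\sigma\le t\le\varepsilon),
\qquad
\sigma:=\frac{\ln n}{n},
\qquad
\varepsilon:=\frac1{\ln n}.
\end{equation}
Note that $\sigma\le\varepsilon\le1$. This environment satisfies all the assumptions of \citet{Ozbek26}.

\begin{thm}\label{thm:lower}
In this environment, for every $T$ and all sufficiently small $\kappa$ and $\delta$,
\[
R^*\ge(\ln n-2\ln\ln n-3)\,\Rv.
\]
\end{thm}

With enforcement, the seller tests everyone, reimburses the cost, and charges the full value of the object to a bidder whose test is favorable. The prior then earns no rent. Without enforcement, a bidder would keep the reimbursement and skip the test. She learns only if she profits from a favorable result, and that profit is worth more to an optimist. The seller is thus reduced to screening the margin $m$, whose distribution makes every posted price equally unrewarding.

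Since $\Rc\le\Rv$, $\RV\le\Rv$, and $R^*\le\Rd$, the three theorems combine as follows.

\begin{cor}\label{cor:value}
Over the $n$-bidder environments of Section~\ref{sec:env} in which optimal revenue is positive, each of
\[
\sup\frac{\Rd}{\Rv},\qquad\sup\frac{\Rd}{\Rc},\qquad\sup\frac{R^*}{\RV}
\]
equals $\ln n+O(\ln\ln n)$ as $n\to\infty$.
\end{cor}

The conclusion changes if a bidder's cost is informative about her prior. An enforced experiment can then serve as an ordeal even though it reveals nothing, as in costly screening \citep{Ya22}.

\begin{prop}\label{prop:corr}
Fix $n\ge1$. If $s_i$ and $r_i$ are allowed to be dependent, then $R^*/\Rv$ is unbounded, even with two experiments and costs of the form $rC(\pi)$.
\end{prop}

\section{Conclusion}\label{sec:concl}

With binary values and priors independent of costs, what a bidder pays in any mechanism is bounded by what she would pay at a few random prices posted before and after learning. For i.i.d.\ bidders, one fee and one price therefore secure a fraction of optimal revenue that depends only on the number of bidders. The worst-case loss is asymptotic to $\ln n$, and the inability to enforce learning already accounts for a loss of that size.

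We have not characterized the optimal mechanism itself. The additive constants are not optimized, and the lower bound is informative only for large $n$, so the exact ratios for a few bidders remain open. We also do not know what guarantees hold with more than two values. Our coupling relies on beliefs being one-dimensional.

\appendix
\section{Proofs}

\subsection{The payment bound}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
Fix $t\in(s,s')$, which need not lie in $\mathcal S$, and put
\[
\rho:=\frac{t(1-s)}{s(1-t)}>1,
\qquad
h(q):=\frac{\rho q}{1-q+\rho q}.
\]
The map $h$ multiplies odds by $\rho$, and $h(s)=t$.

\emph{Step 1: a deviation.}
The bidder runs the equilibrium strategy of type $(s,r)$, but feeds it fictitious signals. She keeps track of two numbers. The number $q$ is the posterior computed from prior $s$ and the fictitious signals. The number $q'$ is the posterior computed from prior $t$ and the true signals. We maintain $q'\ge h(q)$, which holds at the start.

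Suppose that experiment $\pi$ is run. Order its possible signals by the likelihood ratio $\Lambda(y)=\pi(y\mid1)/\pi(y\mid0)\in[0,\infty]$. In this order the law $m_q:=q\pi(\cdot\mid1)+(1-q)\pi(\cdot\mid0)$ is stochastically increasing in $q$. Since $q'\ge q$, the quantile coupling gives a pair $(y,\widehat y)$ with marginals $m_{q'}$ and $m_q$ and with $\Lambda(\widehat y)\le\Lambda(y)$. On seeing the true signal $y$, the bidder draws the fictitious signal $\widehat y$ from its conditional law under this coupling. Bayes' rule multiplies the odds of $q'$ by $\Lambda(y)$ and those of $q$ by $\Lambda(\widehat y)$, so $q'\ge h(q)$ persists. If $q=0$ or $q'=1$, that belief never changes, and the inequality persists trivially.

\emph{Step 2: its payoff.}
Let $\ell(v)$ be the payoff of this fixed strategy to a bidder with true prior $v$ and cost type $r$. Suppose first that $v=t$. Given all earlier moves and signals of all players, the next true signal has law $m_{q'}$, so the next fictitious signal has law $m_q$. This is also the conditional law of the next signal of type $s$ in equilibrium. By induction over the stages of the game, the experiments, the allocation, the payment, and the final value of $q$ have the same joint law as in the equilibrium play of type $s$. The true posterior is at least $h(q)$. Hence
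\[
\ell(t)\ge U(s)+g,\qquad g:=E\big[X(h(q)-q)\big],
\]
where the expectation refers to the equilibrium play of type $s$.

\emph{Step 3: extrapolation.}
Payments are integrable at the interior prior $t$, so $\ell$ is finite. It is affine in $v$ because the strategy is fixed. Equilibrium requires $\ell(s)\le U(s)$ and $\ell(s')\le U(s')$. Therefore
\[
U(s')\ge\ell(t)+\frac{s'-t}{t-s}\big(\ell(t)-\ell(s)\big)\ge U(s)+(s'-s)\frac{g}{t-s}.
\]
Finally,
\[
\frac{h(q)-q}{t-s}=\frac{q(1-q)}{s(1-t)\,(1+(\rho-1)q)}
\]
converges uniformly to $q(1-q)/(s(1-s))$ as $t\downarrow s$. Thus $g/(t-s)\to\xi(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
For $0\le z<\sup\zeta$ let $\vartheta(z):=\inf\{t\in\mathcal D:\zeta(t)>z\}$. This function is nondecreasing. Let $\mu$ be the image of Lebesgue measure under $\vartheta$, so that its mass is at most $K$.

The claim is immediate if $\zeta(s)=0$. Otherwise take $0=z_0<z_1<\dots<z_k<\zeta(s)$ and $\eta>0$. Working backward from $t_{k+1}:=s$, choose $t_j\in\mathcal D$ with
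\[
t_j\le t_{j+1},\qquad\zeta(t_j)>z_j,\qquad t_j\le\vartheta(z_j)+\eta.
\]
This is possible because $\zeta(t_{j+1})>z_j$. Chaining the hypothesis and using $u(t_1)\ge0$ gives
\[
u(s)\ge\sum_{j=1}^kz_j(t_{j+1}-t_j)=\sum_{j=1}^k(z_j-z_{j-1})(s-t_j).
\]
Letting $\eta\to0$ and refining the grid yields $u(s)\ge\int_0^{\zeta(s)}(s-\vartheta(z))\,dz$. Since $\vartheta(z)\le s$ for $z<\zeta(s)$,
\[
s\zeta(s)-u(s)\le\int_0^{\zeta(s)}\vartheta(z)\,dz\le\int_{[0,s]}t\,\mu(dt).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
For each $s$ fix a nonrandomized plan that attains $G(s)$, with no learning if $s\in\{0,1\}$. Let $c_0(s)$ be its expected cost in state $\omega=0$.

\emph{Step 1: bounding $c_0$.}
Let $d$ be the final posterior of this plan computed from prior $s$, viewed as a function of the signals. Let $\ell_s(v)$ be the expectation of $2d\omega-d^2$ less learning costs when the true prior is $v$. The function $\ell_s$ is affine. Since $2dq-d^2\le q^2$, with equality at $d=q$, we have $\ell_s\le G$ and $\ell_s(s)=G(s)$. Also
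\[
\ell_s(0)\le-c_0(s),\qquad\ell_s(1)\le1,\qquad G(s)\ge s^2.
\]
For $s\in(0,1)$ these inequalities place the slope $\zeta(s)$ of $\ell_s$ in $[0,1+s]$. For $s\in\{0,1\}$ the slope is $2s$. Lemma~\ref{lem:price} therefore applies to $u=G$ with $K=2$. It gives a measure $\mu^0$ of mass at most two with
\begin{equation}\label{eq:c0}
c_0(s)\le-\ell_s(0)=s\zeta(s)-G(s)\le\int_{[0,s]}t\,\mu^0(dt).
\end{equation}

\emph{Step 2: one experiment.}
Put $Q(s):=\int_0^1w_p(s)\,dp$. Integrating \eqref{eq:w} over $p$ shows that every plan satisfies
\begin{equation}\label{eq:Q}
\tfrac12E[q^2]-E[\text{learning costs}]\le Q(s).
\end{equation}
If $T=1$, the cost of the chosen plan is $c_0(s)$ in both states. Hence $G(s)=E[q^2]-c_0(s)\le2Q(s)+c_0(s)$, and we take $\mu=\mu^0$.

\emph{Step 3: several experiments.}
Stop the chosen plan the first time the belief is at least $1/2$, possibly at the outset. Let $\widetilde q$ be the resulting final belief and $\widetilde c$ the resulting expected cost. If $\widetilde q<1/2$, then $q=\widetilde q$. Otherwise the conditional expectation of $q^2$ at the stopping time is at most $\widetilde q\le2\widetilde q^{\,2}$. Stopping does not raise costs, so \eqref{eq:Q} gives
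\[
G(s)\le2E[\widetilde q^{\,2}]-\widetilde c\le4Q(s)+3\widetilde c.
\]
The stopped plan experiments only after histories at which $\omega=0$ has probability above $1/2$. The probability of such a history is at most twice its probability in state $\omega=0$. Hence $\widetilde c\le2c_0(s)$, and by \eqref{eq:c0} we may take $\mu=6\mu^0$.
\end{proof}

\subsection{The revenue guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:call}]
Write $R:=\Rc$, $\lambda:=R-a$, and $D:=\alpha+\beta$. If $a>0$, a free option with strike just below $a$ is always exercised. Hence $R\ge a$. Revenue is at most $a+1$, so $0\le\lambda\le\min\{R,1\}$. Let $W:=w_\lambda(s,r)$ be the value of the option with strike $R$.

\emph{Step 1: what options reveal about one bidder.}
Consider the option $(e,p)$. Let $f$ be the expected fee paid by a bidder who is approached, and let $z$ be the probability that she buys. The expected number of bidders approached is $N=\sum_{k=0}^{n-1}(1-z)^k$. Each term is at least $(1-z)^n=1-Nz$, so $N\ge n/(1+nz)$. Revenue is $N(f+(a+p)z)$ and is at most $R$. Rearranging gives
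\begin{equation}\label{eq:net}
f+(p-\lambda)z\le R/n.
\end{equation}

Take $p=\lambda$. Every bidder with $W>e$ pays the fee, and $W\ge s-\lambda$. Therefore
\begin{equation}\label{eq:tail}
e\Pr(W>e)\le R/n\quad(e\ge0),
\qquad
(t-\lambda)_+\Pr(s\ge t)\le R/n\quad(0\le t\le1).
\end{equation}
Next take $e=0$. For almost every $p$ we have $z=E[-\partial_pw_p]$. Integration by parts, $w_1=0$, and \eqref{eq:net} give
\begin{equation}\label{eq:after}
E\int_\lambda^1w_p\,dp=\int_\lambda^1(p-\lambda)E[-\partial_pw_p]\,dp\le R/n.
\end{equation}
If $R=0$, then $a=0$ and, by \eqref{eq:tail}, $s=0$ almost surely, so $\Rd=0$. Assume from now on that $R>0$.

\emph{Step 2: net payments in an arbitrary mechanism.}
Fix a mechanism and let $B_i(s,r):=E[P_i-RX_i\mid\theta_i=(s,r)]$. The bidder's payoff is nonnegative, and her learning and allocation can be reproduced by a plan. Hence $B_i\le W$. Since $R\ge a$, Proposition~\ref{prop:pay} also gives $B_i\le D\lambda+Z_i$, where
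\[
Z_i:=\int_{[0,s]}(t-\lambda)_+\,\mu_{i,r}(dt)+\alpha\int_\lambda^1w_p(s,r)\,dp\ge0.
\]
Here we used $t\le\lambda+(t-\lambda)_+$ and $\int_0^\lambda w_p\,dp\le\lambda$. The two bounds together imply
\[
B_i\le\min\{W,D\lambda\}+Z_i.
\]

Fix $r$. Because $s$ is independent of $r$, the first term of $Z_i$ has conditional mean
\[
\int(t-\lambda)_+\Pr(s\ge t)\,\mu_{i,r}(dt)\le\beta R/n.
\]
By \eqref{eq:after}, the second term has unconditional mean at most $\alpha R/n$. By \eqref{eq:tail} and $\lambda\le R$,
\[
E\min\{W,D\lambda\}\le\int_0^{DR}\min\Big\{1,\frac{R}{nx}\Big\}\,dx=\frac Rn\big(1+\ln(Dn)\big).
\]

\emph{Step 3: summing over bidders.}
At most one object is sold, so
\[
\sum_iE[P_i]\le R+\sum_iE[B_i]\le(\ln n+2+D+\ln D)\,R.
\]
If $T=1$, then $D=5$ and $2+D+\ln D<9$. Otherwise $D=17$ and $2+D+\ln D<22$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vcg}]
Both $R^*$ and $\RV$ involve one experiment per bidder, so we may take $T=1$.

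\emph{Step 1: incentives.}
Let the opponents be truthful and obedient. By \eqref{eq:groves}, bidder $i$'s payoff from any strategy is
\[
E\sum_{j\in I}\big[X_j(q_j-p)-(\text{cost incurred by }j)-e\big]-E\,\Omega_{e,p}(\theta_{-i}).
\]
This remains true if she skips her experiment, which amounts to running $\pi^0$. Conditional on $\theta$, the first term is at most $\Omega_{e,p}(\theta)$, with equality if she is truthful and obedient. Since $\Omega_{e,p}(\theta)\ge\Omega_{e,p}(\theta_{-i})$, her payoff is then nonnegative. This proves the first assertion.

\emph{Step 2: what VCG reveals about the environment.}
Write $R:=\RV$. Conditional on $\theta$, the sum in \eqref{eq:groves} has mean at most $\Omega_{e,p}(\theta_{-i})$. Hence, for all $(e,p)$,
\begin{equation}\label{eq:vcgrev}
e\,E|I|+(a+p)\Pr(\text{sale})\le R.
\end{equation}
If $a>0$, a zero fee and a reserve just below $a$ ensure a sale, so $R\ge a$. With $(e,p)=(t,0)$, someone is admitted whenever some prior exceeds $t$. Thus
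\begin{equation}\label{eq:vcgtail}
t\Pr\big(\max_is_i>t\big)\le R\qquad(t\ge0).
\end{equation}
The function $\Omega_{0,p}$ is convex in $p$ and vanishes at $p=1$. Its derivative is almost everywhere equal to minus the probability of a sale. Integration by parts and \eqref{eq:vcgrev} give $E\int_0^1\Omega_{0,p}\,dp\le R$. Since $\Omega_{0,p}(\theta)\ge w_p(\theta_i)$ for each $i$,
\begin{equation}\label{eq:vcgQ}
E\max_iQ(\theta_i)\le R,\qquad Q(\theta_i):=\int_0^1w_p(\theta_i)\,dp.
\end{equation}
If $R=0$, all values are zero almost surely and there is nothing to prove.

Put $L:=6+\ln n$, $\tau:=(L+1)R$, and $\gamma:=1+1/L$. Call a bidder \emph{high} if $s_i>\tau$ and \emph{low} otherwise. Let $\mathcal E$ be the event that all bidders are low. By \eqref{eq:vcgtail}, $\Pr(\mathcal E)\ge1/\gamma$. Now fix a mechanism in $\mathcal M^0$. Its revenue is at most $a+\sum_iE[P_i-aX_i]$.

\emph{Step 3: high bidders.}
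The events that $i$ is the only high bidder are disjoint. Independently of $\theta_i$, all her opponents are low with probability at least $1/\gamma$. Hence \eqref{eq:vcgtail} and \eqref{eq:vcgQ} imply
\[
nt\Pr(s>t)\le\gamma R\quad(t\ge\tau),
\qquad
nE\big[Q\,\mathbf 1_{\{s>\tau\}}\big]\le\gamma R.
\]
The first inequality gives $nt\Pr(s\ge t,\ s>\tau)\le\gamma R$ for every $t\ge0$. Multiply \eqref{eq:pay} by $\mathbf 1_{\{s>\tau\}}$ and average, first over $s$ and then over $r$. With $(\alpha,\beta)=(2,3)$ this yields
\[
\sum_iE\big[(P_i-aX_i)\mathbf 1_{\{s_i>\tau\}}\big]\le5\gamma R.
\]

\emph{Step 4: low bidders.}
Let $\theta_{\mathrm{low}}$ be the profile of the low bidders. Payoffs are nonnegative and experiments are assigned simultaneously, so
\[
\sum_iE\big[(P_i-aX_i)\mathbf 1_{\{s_i\le\tau\}}\big]
\le E\sum_{i\text{ low}}\big[X_iq_i-c(\pi_i,r_i)\big]
\le E\,\Omega_{0,0}(\theta_{\mathrm{low}})
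\le E[\Omega_{0,0}(\theta)\mid\mathcal E].
\]
The last inequality follows by adding an independently drawn low bidder for each high bidder, which cannot reduce $\Omega_{0,0}$.

On $\mathcal E$ we have $\Omega_{\tau,0}=0$, because $E[\max_{i\in I}q_i]\le\sum_{i\in I}s_i\le\tau|I|$. The function $\Omega_{x,0}$ is convex in the fee $x$, with derivative $-|I_x|$ almost everywhere, where $I_x$ is the admitted set. By \eqref{eq:vcgrev}, $E[\,|I_x|\mid\mathcal E]\le\min\{n,\gamma R/x\}$. Consequently,
\[
E[\Omega_{0,0}(\theta)\mid\mathcal E]\le\int_0^\tau\min\Big\{n,\frac{\gamma R}{x}\Big\}\,dx=\gamma R\big(1+\ln(nL)\big).
\]

Adding $a\le R$ and the bounds of Steps 3 and 4 gives
\[
\frac{R^*}{R}\le1+\gamma(L+\ln L)=L+\ln L+2+\frac{\ln L}{L}<\ln n+\ln(6+\ln n)+9.\qedhere
\]
\end{proof}

\subsection{The value of enforcement}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:example}, $E[m]=\sigma(1+\ln(\varepsilon/\sigma))$, $E[m^2]\le2\sigma\varepsilon$, and $t\Pr(m\ge t)\le\sigma$ for all $t\ge0$.

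\emph{Step 1: enforced learning.}
Assign $\pi^1$ to everyone and pay each bidder $\kappa$. Sell at price $1$ to a bidder drawn uniformly from those who report $\omega=1$. Type reports are ignored. A truthful bidder obtains $\kappa(1-r)\ge0$, and no signal report gives more. The mechanism therefore belongs to $\mathcal M^0$. Since $E[s]\le2\kappa$,
\begin{equation}\label{eq:enforced}
R^*\ge1-(1-E[s])^n-n\kappa\ge n\kappa E[m]-2n^2\kappa^2.
\end{equation}

\emph{Step 2: the rent under voluntary learning.}
Fix a voluntary mechanism, a bidder, and her cost scale $r$. Let $x(s)$ be the probability that she ever runs $\pi^1$. Let $z(s)$ be the probability that she receives the object without having run it. No informative signal precedes either event, so both are independent of $\omega$. Her expected payment is thus at most
\begin{equation}\label{eq:volpay}
sz(s)+(s-r\kappa)x(s)-U(s).
\end{equation}

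Let $u_0$ and $u_1$ be the payoffs of her equilibrium strategy in the two states, so that $U(s)=u_0+s(u_1-u_0)$. She could skip every run of $\pi^1$ and continue as though it had revealed $\omega=0$. Messages and payments would then be distributed as in state $0$. She would save at least $r\kappa x(s)$ in costs, and anything she won would have nonnegative value. Hence $U(s)\ge u_0+r\kappa x(s)$, that is,
\[
u_1-u_0\ge\zeta(s):=\frac{r\kappa x(s)}{s}\in[0,1].
\]
A type $s'>s$ can copy the strategy of type $s$, so $U(s')\ge U(s)+\zeta(s)(s'-s)$. Apply Lemma~\ref{lem:price} in the variable $s-\kappa=\kappa m$ and average over $m$. This gives
\begin{equation}\label{eq:volrent}
E[\kappa m\,\zeta-U\mid r]\le\kappa\sigma.
\end{equation}

\emph{Step 3: revenue under voluntary learning.}
We have $x-\zeta=x(1+m-r)/(1+m)\le m+1-r$. As $m\le1$,
\[
(s-r\kappa)x=\kappa mx+\kappa(1-r)x\le\kappa m\,\zeta+\kappa m^2+2\kappa(1-r).
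\]
Since $s\le2\kappa$ and there is one object, the terms $sz$ in \eqref{eq:volpay} contribute at most $2\kappa$ in total over all bidders. Together with \eqref{eq:volrent}, this shows that
\begin{equation}\label{eq:vol}
\Rv\le\kappa\big[2+n\sigma(1+2\varepsilon)+2n\delta\big].
\end{equation}

Put $L:=\ln n$ and $Y:=1+\ln(\varepsilon/\sigma)=1+L-2\ln L\le L+1$. As $\kappa,\delta\to0$, the ratio of the right sides of \eqref{eq:enforced} and \eqref{eq:vol} tends to
\[
\frac{LY}{L+4}=Y-\frac{4Y}{L+4}>Y-4=\ln n-2\ln\ln n-3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Let $a=0$ and fix an integer $K\ge1$. For $k=1,\dots,K$, the type
\[
(s_k,r_k)=\big(4^{k-K},\,4^{K(k-K)}\big)
\]
has probability $4^{-k}$. The remaining probability is placed on $(0,1)$. Besides $\pi^0$ there is a second uninformative experiment $\pi^1$, with $C(\pi^1)=1/r_1$.

Deal only with bidder $1$, and let her abstain or choose one of $K$ contracts. Contract $k$ delivers the object at price $s_k/2$ and assigns $\pi^1$ with probability $s_kr_1/(2r_k)$. Its payoff to type $j$ is
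\[
s_j-\frac{s_k}{2}-\frac{r_j}{r_k}\cdot\frac{s_k}{2}.
\]
This is zero if $j=k$. It is negative if $j<k$, because $s_j\le s_k/4$, and likewise for the type with prior zero. It is negative if $j>k$, because the last term is then at least $2$ in magnitude. So type $k$ may be given contract $k$, and $R^*\ge K4^{-K}/2$.

In a voluntary mechanism, any type can copy any other while skipping $\pi^1$ and simulating its signal. The prior identifies the type, so Lemma~\ref{lem:price} applies with $\zeta$ equal to the winning probability. Each bidder therefore pays at most $\sup_tt\Pr(s\ge t)\le\frac43\,4^{-K}$ in expectation. Hence $R^*/\Rv\ge3K/(8n)$, and $K$ is arbitrary.
\end{proof}

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem[Alaei et~al.(2021)]{AMM21}
Alaei, S., A. Makhdoumi, and A. Malekian (2021). Revenue maximization under unknown private values with non-obligatory inspection. \emph{Proceedings of EC}.

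\bibitem[Balcan et~al.(2008)]{BBM08}
Balcan, M.-F., A. Blum, and Y. Mansour (2008). Item pricing for revenue maximization. \emph{Proceedings of EC}.

\bibitem[Battaglini and Lamba(2019)]{BL19}
Battaglini, M. and R. Lamba (2019). Optimal dynamic contracting: The first-order approach and beyond. \emph{Theoretical Economics} 14.

\bibitem[Bergemann and V\"alim\"aki(2002)]{BV02}
Bergemann, D. and J. V\"alim\"aki (2002). Information acquisition and efficient mechanism design. \emph{Econometrica} 70.

\bibitem[Chawla et~al.(2026)]{CCDH26}
Chawla, S., D. Christou, T. Dang, and Z. Huang (2026). Pricing Pandora's boxes: Revenue maximization in sequential information acquisition. arXiv:2607.23359.

\bibitem[Chawla et~al.(2010)]{CHMS10}
Chawla, S., J. Hartline, D. Malec, and B. Sivan (2010). Multi-parameter mechanism design and sequential posted pricing. \emph{Proceedings of STOC}.

\bibitem[Courty and Li(2000)]{CL00}
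Courty, P. and H. Li (2000). Sequential screening. \emph{Review of Economic Studies} 67.

\bibitem[Cr\'emer et~al.(2009)]{CSZ09}
Cr\'emer, J., Y. Spiegel, and C. Zheng (2009). Auctions with costly information acquisition. \emph{Economic Theory} 38.

\bibitem[Es\H{o} and Szentes(2007)]{ES07}
Es\H{o}, P. and B. Szentes (2007). Optimal information disclosure in auctions and the handicap auction. \emph{Review of Economic Studies} 74.

\bibitem[Golrezaei and Nazerzadeh(2017)]{GN17}
Golrezaei, N. and H. Nazerzadeh (2017). Auctions with dynamic costly information acquisition. \emph{Operations Research} 65.

\bibitem[Gonczarowski et~al.(2021)]{GILL21}
Gonczarowski, Y., N. Immorlica, Y. Li, and B. Lucier (2021). Revenue maximization for buyers with costly participation. arXiv:2103.03980.

\bibitem[Guo et~al.(2025)]{GLS25}
Guo, Y., H. Li, and X. Shi (2025). Optimal discriminatory disclosure. University of Toronto Working Paper 792.

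\bibitem[Kleinberg et~al.(2016)]{KWW16}
Kleinberg, R., B. Waggoner, and E. G. Weyl (2016). Descending price optimally coordinates search. arXiv:1603.07682.

\bibitem[Kr\"ahmer(2020)]{Kr20}
Kr\"ahmer, D. (2020). Information disclosure and full surplus extraction in mechanism design. \emph{Journal of Economic Theory} 187.

\bibitem[Li and Shi(2017)]{LS17}
Li, H. and X. Shi (2017). Discriminatory information disclosure. \emph{American Economic Review} 107.

\bibitem[Li and Yao(2013)]{LY13}
Li, X. and A. C.-C. Yao (2013). On revenue maximization for selling multiple independently distributed items. \emph{Proceedings of the National Academy of Sciences} 110.

\bibitem[Lu and Ye(2013)]{LuYe13}
Lu, J. and L. Ye (2013). Efficient and optimal mechanisms with private information acquisition costs. \emph{Journal of Economic Theory} 148.

\bibitem[Myerson(1981)]{My81}
Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6.

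\bibitem[Ozbek(2025)]{Ozbek25}
Ozbek, K. (2025). Optimal auction design under costly learning. arXiv:2512.07798.

\bibitem[Ozbek(2026)]{Ozbek26}
Ozbek, K. (2026). Auction design with private priors and costly learning. arXiv:2611.04643.

\bibitem[Pavan et~al.(2014)]{PST14}
Pavan, A., I. Segal, and J. Toikka (2014). Dynamic mechanism design: A Myersonian approach. \emph{Econometrica} 82.

\bibitem[Samuel-Cahn(1984)]{SC84}
Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability} 12.

\bibitem[Sanguanmoo(2027)]{Sang27}
Sanguanmoo, S. (2027). Robustness and simple contracts in sequential screening. arXiv:2612.50867.

\bibitem[Savage(1971)]{Sa71}
Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association} 66.

\bibitem[Shi(2012)]{Shi12}
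Shi, X. (2012). Optimal auctions with information acquisition. \emph{Games and Economic Behavior} 74.

\bibitem[Yang(2022)]{Ya22}
Yang, F. (2022). Costly multidimensional screening. Working paper.

\bibitem[Zhang et~al.(2026)]{ZLW26}
Zhang, S., B. Liu, and Z. Wang (2026). Pricing information in search with nonobligatory inspection. arXiv:2610.34369.

\end{thebibliography}

\end{document}
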